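\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fancyvrb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\DefineVerbatimEnvironment{Code}{Verbatim}{fontsize=\footnotesize}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bfseries Chains of $n$ Rank-23 $3\times3$ Matrix Products in
  $51n+5$ Additions via Fused Output and Input Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\ge2$ we compute the product of $n+1$ matrices of size
$3\times3$, over any ring, with $23n$ multiplications and $51n+5$
additions.  Inputs and output are in ordinary coordinates, and every
addition is counted.  Repeating the best known rank-23 program
(Sidebottom; Karunaratne and Idamekorala) takes $55n$ additions, so the
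new count is smaller for every $n\ge2$: three matrices take 107 additions
instead of 110, and each further factor takes 51 instead of 55.  The
published 51-addition alternative-basis kernels cost more than $52n$ on
such a chain once its inputs are converted.  The main ingredient is a
38-addition program that passes directly from the 23 products of one step
to the 23 right factors of the next, without forming the intermediate
matrix.  For an isolated product of two matrices we do not improve on 55.
\end{abstract}

\section{Overview}\label{sec:overview}

\textbf{In a chain of $3\times3$ matrix products over any ring, each
additional factor can be handled with 23 multiplications and 51
additions.}  The record for one rank-23 product is 55 additions
\cite{Sid55,KI}.  We lower that cost per product as soon as there are two
products in a row.

\begin{theorem}
For every $n\ge2$ there is a straight-line program with $23n$
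multiplications and $51n+5$ additions or subtractions that, over every
associative ring, computes the nine entries of $A_nA_{n-1}\cdots A_0$ from
the entries of the $3\times3$ matrices $A_0,\dots,A_n$.  It uses no
constants, divisions or unary negations.
\end{theorem}

The program returns the final product only, not the partial products.
The theorem does not decide whether a single product can be done with 54
additions.

In the 55-addition program, 13 additions form the left factors, 14 form
the right factors and 28 assemble the result.  When the result is the
right operand of another product, the last two stages run back to back,
at a cost of $28+14=42$.  We replace them by one stage of cost 38, using
two observations.

\begin{enumerate}
\item \textbf{The output can be matched to the next input.}  For a
  suitable variant of the record scheme (\S\ref{sec:scheme}), nine of the
  next step's right factors can be obtained from the 23 products in 26
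  additions.  The other right factors follow from these nine in 13 more.
\item \textbf{A four-term relation telescopes.}  One of those other
  factors is the sum of three of the nine, and so takes two of the 13
  additions.  But the three arise as consecutive differences
  $\alpha-\beta$, $\beta-\gamma$, $\gamma-\delta$ of values already
  computed.  Their sum $\alpha-\delta$ takes only one
  (\S\ref{sec:junction}).
\end{enumerate}
The left factors still cost 13, so a step costs
\[
  \mathbf{51=13+38}.
\]

Storing intermediate products in cheaper coordinates is an idea of
Bodrato \cite{Bod}, who used it for chains and powers in the $2\times2$
case.  The first observation is an instance of it.  The second uses
values that are not coordinates of the intermediate matrix in any basis.

\section{Notation and terminology}\label{sec:notation}

\begin{itemize}
\item \textbf{Step.}  One product $Y=AX$ in the chain.  Here $A=(a_{ij})$
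  is the next given matrix, $X=(x_{ij})$ is the product so far, and
  $Y=(y_{ij})$.
\item \textbf{Scheme.}  A list of 23 integer linear forms $P_r(A)$, the
  \emph{left factors}, and 23 forms $Q_r(X)$, the \emph{right factors},
  such that each $y_{ij}$ is an integer combination of the
  \emph{products} $M_r=P_r(A)\,Q_r(X)$.  The left factor always stays on
  the left, so commutativity is never used.
\item \textbf{Sides.}  The \emph{input sides} compute the $P_r$ and the
  $Q_r$ from matrix entries.  The \emph{output side} computes the
  $y_{ij}$ from the $M_r$.
\item \textbf{Junction.}  A program of additions that takes
  $M_1,\dots,M_{23}$ and returns $Q_1(Y),\dots,Q_{23}(Y)$.
\item \textbf{Flip} \cite{KM}.  If two products $PQ$ and $PQ'$ have the
  same left factor, one may compute $P(Q+Q')$ in place of $PQ$ and adjust
  the output coefficients of $PQ'$.  This gives another scheme with the
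  same number of products.
\end{itemize}

\section{Cost model and history}\label{sec:model}

We use the cost model of \cite{Sid55}.  A binary addition or subtraction
costs one, copies are free, and multiplications are counted separately.
A signed sum of $k$ terms in a listing therefore counts as $k-1$
additions.

\begin{center}
\small
\begin{tabular}{@{}llcc@{}}
\toprule
year & rank-23 program & one product & chain of $n$ products\\
\midrule
1976 & Laderman \cite{Lad} & 98 & $98n$\\
2025 & Stapleton \cite{Sta} & 60 & $60n$\\
2025 & Perminov \cite{Per} & 58 & $58n$\\
2026 & Sun \cite{Sun} & 56 & $56n$\\
2026 & Sidebottom \cite{Sid55}; Karunaratne--Idamekorala \cite{KI}
     & 55 & $55n$\\
2027 & \textbf{this note} ($n\ge2$) & --- & $\mathbf{51}n+\mathbf{5}$\\
\bottomrule
\end{tabular}
\end{center}

The earlier entries in the last column come from repeating the program.
Sidebottom also reports an exhaustive computation showing that no class
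in the Heule--Kauers--Seidl database \cite{HKS} admits a program with
fewer than 55 additions.  Repeating a different scheme from that database
would therefore not help.

A separate line of work follows Karstadt and Schwartz \cite{KS}.  It
counts only the additions of a \emph{kernel} acting in alternative bases,
since the conversions are of lower order in a deep recursion.  Nielsen
\cite{Nie} obtained a kernel with 52 additions.  Stapleton and Perminov
\cite{SP} obtained 51, with conversions of cost $1+3+1$ for the two
operands and the result.  Sidebottom \cite{Sid51} gave two further
51-addition kernels valid over every ring, with conversions of cost
$4+4+3$ and $3+9+5$.

In a chain, each of the $n+1$ given matrices has to be converted.  These
kernels, as published, thus need at least $52n+1$ additions even if all
conversions of intermediate results are free.  Our count has no
conversion left to pay.

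\section{The scheme and its input sides}\label{sec:scheme}

\textbf{Origin.}  Table~\ref{tab:scheme} is derived from Perminov's cn122
scheme \cite{Per}, with the signs and numbering of
\cite[Appendix~A]{Sid55}.  Writing $a_1,a_2,a_3$ for the rows of $A$, we
apply that scheme to the left matrix with rows $a_1+a_3$, $a_3$, $-a_2$.
We then flip the pairs of products $(5,3)$ and $(8,11)$ and normalize
signs.  The proofs below do not depend on this derivation.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}rll@{}}
\toprule
$r$ & $P_r(A)$ & $Q_r(X)$\\
\midrule
1 & $a_{11}+a_{12}-a_{13}+a_{31}+a_{32}$
  & $x_{21}+x_{23}+x_{31}+x_{32}+x_{33}$\\
2 & $a_{11}+a_{12}-a_{13}-a_{21}$ & $x_{11}+x_{13}-x_{21}$\\
3 & $a_{11}+a_{31}$ & $x_{13}+x_{33}$\\
4 & $a_{22}$ & $x_{22}$\\
5 & $a_{11}+a_{31}$ & $x_{11}+x_{12}+x_{13}+x_{31}+x_{32}+x_{33}$\\
6 & $a_{11}-a_{13}-a_{23}+a_{31}-a_{33}$ & $x_{23}+x_{33}$\\
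7 & $a_{11}+a_{12}-a_{13}+a_{22}-a_{23}+a_{31}+a_{32}-a_{33}$ & $x_{23}$\\
8 & $a_{23}$ & $x_{31}+x_{32}$\\
9 & $a_{11}+a_{12}-a_{13}-a_{21}-a_{22}$ & $x_{21}$\\
10 & $a_{11}-a_{13}+a_{31}$ & $x_{11}-x_{21}-x_{23}-x_{33}$\\
11 & $a_{23}$ & $x_{32}$\\
12 & $a_{11}+a_{12}-a_{13}+a_{31}+a_{32}-a_{33}$ & $x_{31}+x_{32}+x_{33}$\\
13 & $a_{33}$ & $x_{32}$\\
14 & $a_{11}+a_{12}-a_{13}$ & $x_{11}+x_{13}$\\
15 & $a_{31}$ & $x_{12}$\\
16 & $a_{21}$ & $x_{12}$\\
17 & $a_{21}$ & $x_{13}$\\
18 & $a_{13}$ & $x_{11}+x_{31}$\\
19 & $a_{11}+a_{12}-a_{13}-a_{23}+a_{31}+a_{32}-a_{33}$
   & $x_{23}+x_{31}+x_{32}+x_{33}$\\
20 & $a_{11}-a_{13}-a_{21}$ & $x_{11}-x_{21}$\\
21 & $a_{12}+a_{32}$ & $x_{21}+x_{22}+x_{23}+x_{31}+x_{32}+x_{33}$\\
22 & $a_{32}$ & $x_{22}$\\
23 & $a_{11}+a_{12}-a_{13}+a_{31}$ & $x_{11}+x_{13}-x_{21}-x_{23}$\\
\bottomrule
\end{tabular}
\caption{The factors of the products $M_r=P_r(A)\,Q_r(X)$.}
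\label{tab:scheme}
\end{table}

\begin{lemma}\label{lem:scheme}
Over every ring, the entries of $Y=AX$ are
\begin{equation}\label{eq:y}
\begin{aligned}
y_{11}&=-M_2+M_{14}-M_{17}+M_{18}+M_{20},\\
y_{12}&=-M_1-M_3+M_5-M_{10}-M_{15}-M_{18}+M_{21}-M_{22},\\
y_{13}&=M_2+M_3+M_{10}+M_{17}-M_{20}-M_{23},\\
y_{21}&=-M_2+M_8-M_9-M_{11}+M_{14}-M_{17},\\
y_{22}&=M_4+M_{11}+M_{16},\\
y_{23}&=M_7-M_8+M_{12}+M_{17}-M_{19},\\
y_{31}&=M_1+M_2+M_6-M_8+M_{10}-M_{13}-M_{14}+M_{17}-M_{19}-M_{20},\\
y_{32}&=M_{13}+M_{15}+M_{22},\\
y_{33}&=-M_2-M_6+M_8-M_{10}-M_{12}-M_{17}+M_{19}+M_{20}+M_{23}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Put $u=P_{10}=a_{11}-a_{13}+a_{31}$ and $v=P_{21}=a_{12}+a_{32}$.  The
table gives
\begin{gather*}
P_1=u+v,\quad P_3=P_5=u+a_{13},\quad P_{23}=u+a_{12},\quad
P_{12}=u+v-a_{33},\\
P_{19}=P_{12}-a_{23},\quad P_6=P_{19}-v,\quad P_7=P_{19}+a_{22},\\
P_2=P_{14}-a_{21},\quad P_9=P_2-a_{22},\quad P_{20}=P_2-a_{12}.
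\end{gather*}
By distributivity,
\begin{align*}
S_1&:=M_{14}-M_2-M_{17}=P_2x_{21}+a_{21}x_{11},\\
S_2&:=S_1+M_{20}=(a_{11}-a_{13})x_{11}+a_{12}x_{21},\\
S_3&:=M_{19}-M_{12}+M_8=P_{19}x_{23}-a_{23}x_{33},\\
S_4&:=S_3-M_6=vx_{23}+(a_{33}-u)x_{33},\\
S_5&:=M_1+M_{10}=u(x_{11}+x_{31}+x_{32})+vQ_1,\\
S_6&:=M_{23}-M_{10}-M_{14}+S_2=a_{31}x_{13}-a_{12}x_{23}+ux_{33}.
\end{align*}
The last line uses $M_{23}-M_{10}=u(x_{13}+x_{33})+a_{12}Q_{23}$.

The formulas for $y_{22}$ and $y_{32}$ are the ordinary inner products.
The right-hand sides for $y_{11},y_{13},y_{21},y_{23},y_{33}$ are, in
that order,
\begin{align*}
S_2+M_{18}&=a_{11}x_{11}+a_{12}x_{21}+a_{13}x_{31},\\
M_3-S_6&=a_{11}x_{13}+a_{12}x_{23}+a_{13}x_{33},\\
S_1-M_9+M_8-M_{11}&=a_{21}x_{11}+a_{22}x_{21}+a_{23}x_{31},\\
M_7+M_{17}-S_3&=a_{21}x_{13}+a_{22}x_{23}+a_{23}x_{33},\\
S_4+S_6&=a_{31}x_{13}+a_{32}x_{23}+a_{33}x_{33}.
\end{align*}
For $y_{12}$ we have
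\[
M_5-M_3+M_{21}-S_5
 =(a_{11}+a_{31})x_{12}+vx_{22}+a_{13}(x_{11}+x_{31}+x_{32}).
\]
Subtracting $M_{15}+M_{22}+M_{18}$ leaves
$a_{11}x_{12}+a_{12}x_{22}+a_{13}x_{32}$.  For $y_{31}$ we have
\[
S_5-M_{12}=u(x_{11}-x_{33})+v(x_{21}+x_{23})+a_{33}(x_{31}+x_{32}+x_{33}).
\]
Subtracting $S_2+S_4+M_{13}$ leaves
$a_{31}x_{11}+a_{32}x_{21}+a_{33}x_{31}$.
\end{proof}

\begin{lemma}\label{lem:inputs}
The $P_r(A)$ can be computed from $A$ with 13 additions, and the $Q_r(X)$
from $X$ with 15.
\end{lemma}

\begin{proof}
Use programs L and R of Appendix~A.  Each of their assignments is an
identity between the forms of Table~\ref{tab:scheme}.  L has 13 two-term
sums.  R has 13 two-term sums and one three-term sum.
\end{proof}

\section{The junction}\label{sec:junction}

\textbf{Problem.}  Given the products $M_r$ of a step $Y=AX$, compute all
the right factors $Q_r(Y)$ of the next step.

\textbf{Method.}  We use the following program J, read row by row from
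left to right.

\begin{Code}
## (a) partial sums: 14 additions
t1  = M3 + M10 + M18    t2  = t1 - M23          t3  = M9 + M11 - M8
t4  = M2 + t2 + t3      t5  = t4 - M7           t6  = M15 + M22
t7  = M5 + M21          t8  = M1 + t1 + t6      t9  = t5 + M8 + M19
## (b) six right factors: 9 additions
q14 = t2 + M14          q20 = t3 + M18 + M20    q2  = t4 + M17
q10 = t5 + M6 - M3      q4  = M4 + M11 + M16    q11 = M13 + t6
## (c) four differences of four values: 4 additions
q15 = t7 - t8           q1  = t8 - t9           q23 = t9 - M12
q5  = t7 - M12
## (d) the remaining factors: 11 additions
q9  = q14 - q2          q7  = q2 - q23          q19 = q1 - q9
q12 = q19 - q7          q6  = q20 - q10         q8  = q19 - q6
q17 = q2 - q20          q3  = q23 - q10         q21 = q1 + q4
h   = q1 + q10          q18 = h - q11
## copies
q13 = q11               q16 = q15               q22 = q4
\end{Code}

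\begin{lemma}\label{lem:junction}
Program J has 38 additions.  If $M_r=P_r(A)Q_r(X)$ for all $r$, it returns
$q_r=Q_r(Y)$ for all $r$, where $Y=AX$.  A variant J$'$, also with 38
additions, returns the same values except that $q_5=Q_5(Y)-Q_3(Y)$.
\end{lemma}

\begin{proof}
The count is $14+9+4+11=38$.  Expanding part (a) gives
\begin{align*}
t_4&=M_2+M_3-M_8+M_9+M_{10}+M_{11}+M_{18}-M_{23},\\
t_8&=M_1+M_3+M_{10}+M_{15}+M_{18}+M_{22},\\
t_9&=M_2+M_3-M_7+M_9+M_{10}+M_{11}+M_{18}+M_{19}-M_{23}.
\end{align*}
Adding lines of \eqref{eq:y} gives
\begin{align*}
y_{23}+y_{33}&=-M_2-M_6+M_7-M_{10}+M_{20}+M_{23},\\
y_{21}+y_{23}&=-M_2+M_7-M_9-M_{11}+M_{12}+M_{14}-M_{19},\\
y_{31}+y_{32}+y_{33}&=M_1-M_{12}-M_{14}+M_{15}+M_{22}+M_{23}.
\end{align*}
Comparing coefficients with these sums and with \eqref{eq:y}, we find
$q_4=y_{22}$, $q_{11}=y_{32}$, $q_{15}=y_{12}$ and
\begin{align*}
q_{14}&=M_3+M_{10}+M_{14}+M_{18}-M_{23}=y_{11}+y_{13},\\
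q_{20}&=-M_8+M_9+M_{11}+M_{18}+M_{20}=y_{11}-y_{21},\\
q_2&=t_4+M_{17}=q_{20}+y_{13},\\
q_{23}&=t_9-M_{12}=q_2-y_{23},\\
q_{10}&=M_2+M_6-M_7-M_8+M_9+M_{10}+M_{11}+M_{18}-M_{23}
       =q_{20}-(y_{23}+y_{33}),\\
q_1&=M_1-M_2+M_7-M_9-M_{11}+M_{15}-M_{19}+M_{22}+M_{23}\\
   &=(y_{21}+y_{23})+(y_{31}+y_{32}+y_{33}).
\end{align*}
These nine values are the required $Q_r(Y)$.  Table~\ref{tab:scheme}
shows that $Q_5=Q_{15}+Q_1+Q_{23}$, so
\begin{equation}\label{eq:telescope}
Q_5(Y)=(t_7-t_8)+(t_8-t_9)+(t_9-M_{12})=t_7-M_{12}=q_5.
\end{equation}
In part (d) we have $h=y_{11}+y_{31}+y_{32}$, and hence
$q_{18}=y_{11}+y_{31}$.  Every other assignment in (d), and every copy,
is an identity between the forms $Q_r$ of the table.

No assignment of J reads $q_5$.  To obtain J$'$, delete the assignment to
$q_5$ and append $q_5=h+q_{15}$.  Its value is
$y_{11}+y_{12}+y_{31}+y_{32}=Q_5(Y)-Q_3(Y)$.
\end{proof}

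\textbf{Comparison with a change of basis.}  The operands $t_7$ and
$M_{12}$ in \eqref{eq:telescope} are not functions of $Y$.  For example,
take $a_{11}=x_{31}=1$ and all other entries zero.  Then $Y=0$ but
$t_7=M_{12}=1$.  A program that keeps only nine coordinates of $Y$ between
steps has discarded these two values, whichever basis it uses.

\section{Results}\label{sec:results}

The last step must return ordinary entries.  For it we undo the row
operation and one of the two flips of \S\ref{sec:scheme}, which lets us
use a small modification of the 28-addition output side of \cite{Sid55}.

\begin{lemma}\label{lem:last}
Suppose we are given the entries of $A$, the values $q_r=Q_r(X)$ for
$r\ne5$, and $q_5=Q_5(X)-Q_3(X)$.  Then $Z=AX$ can be computed with 23
multiplications and $13+28$ additions.
\end{lemma}

\begin{proof}
Let $A'$ have rows $a_1-a_3$, $a_2$, $a_3$; this matrix is not itself
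computed.  From Table~\ref{tab:scheme},
\[
P_3(A')=a_{11},\qquad P_{21}(A')=a_{12},\qquad P_{18}(A')=a_{13}-a_{33}.
\]
Program L$'$ of Appendix~A starts from these values.  It obtains the other
$P_r(A')$ from the relations used in L, together with $P_{10}=P_3-P_{18}$
and $P_{20}=P_{10}-a_{31}-a_{21}$.  It has 13 additions.

Put $M_r=P_r(A')Q_r(X)$ and $Y=A'X$.  Since $P_3=P_5$, the 23
multiplications $P_r(A')\,q_r$ yield $M_r$ for $r\ne5$ and $N=M_5-M_3$.
The second and third rows of $Z$ equal those of $Y$, and
$z_{1k}=y_{1k}+y_{3k}$.  Lemma~\ref{lem:scheme}, applied to $A'$, gives
\begin{align*}
z_{11}&=(M_6-M_8-M_{19})+(M_1+M_{10}-M_{13}+M_{18}),\\
z_{12}&=N+M_{21}-(M_1+M_{10}-M_{13}+M_{18}),\\
z_{13}&=M_3-(M_6-M_8-M_{19})-M_{12}.
\end{align*}
In program O of Appendix~A,
\begin{align*}
w_2&=M_6-M_8-M_{19}, & w_5&=M_2+M_6-M_8+M_{12}+M_{17}-M_{19},\\
w_8&=M_1+M_{10}-M_{13}+M_{18}, & w_7&=M_2+M_6-M_8-M_{14}+M_{17}-M_{19}.
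\end{align*}
Substituting shows that the first three outputs of O are the expressions
above, and that its other six are the last six lines of \eqref{eq:y}.
O uses 10 additions for the $w_i$ and 18 for the outputs.
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $X_0=A_0$ and $X_k=A_kX_{k-1}$.  Compute the $Q_r(X_0)$ with program
R.  Then, for $k=1,\dots,n-1$:
\begin{enumerate}
\item compute the $P_r(A_k)$ with program L;
\item form the 23 products $P_r(A_k)\,Q_r(X_{k-1})$;
\item apply J if $k<n-1$, and J$'$ if $k=n-1$.
\end{enumerate}
By Lemmas~\ref{lem:inputs} and~\ref{lem:junction} and induction, round $k$
ends with the values $Q_r(X_k)$, except that the last round gives
$Q_5(X_{n-1})-Q_3(X_{n-1})$ in position 5.  Lemma~\ref{lem:last} now
computes $X_n=A_nX_{n-1}$.  There are $23n$ multiplications, and the
number of additions is
\[
15+(n-1)(13+38)+(13+28)=51n+5.
\]
Every sum in the listings begins with a positive term, so no unary
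negation is needed.
\end{proof}

The saving over $55n$ is $4n-5$ additions:
\begin{center}
\small
\begin{tabular}{@{}lrrrr@{}}
\toprule
number of matrices & 3 & 4 & 5 & 11\\
\midrule
multiplications, either method & 46 & 69 & 92 & 230\\
additions, repeating \cite{Sid55} & 110 & 165 & 220 & 550\\
additions, this note & \textbf{107} & \textbf{158} & \textbf{209}
  & \textbf{515}\\
\bottomrule
\end{tabular}
\end{center}
Since the ring is arbitrary, the same counts of block operations hold for
matrices partitioned into nine square blocks of equal size.

\section{Contributions}\label{sec:contrib}

\begin{itemize}
\item \textbf{A lower cost per product in chains}: $23n$ multiplications
  and $51n+5$ additions for $n\ge2$ consecutive products, over any ring
  and with no uncounted conversions.
\item \textbf{A 38-addition junction}, in place of $28+14$ additions.  It
  combines a matching of output and input coordinates with the reuse of
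  partial sums that any change of basis would discard.
\end{itemize}

\section{Reproduction}\label{sec:repro}

All programs are printed in full, in \S\ref{sec:junction} and Appendix~A.
The proofs are direct expansions and rely on no computer search or
external data; they have not been machine-checked.  The only bilinear
identity to verify is Lemma~\ref{lem:scheme}.  Every other check compares
two signed sums.  Appendix~B gives intermediate values for testing an
implementation.

\section{Future work}\label{sec:future}

\begin{itemize}
\item \textbf{One product.}  The question of a 54-addition program, raised
  in \cite{Sid55}, remains open.  A single product has no junction, so our
  method does not apply to it.
\item \textbf{Below 51 per step.}  We do not claim that 38, 51 or the
  constant 5 is optimal.  Junctions have a different cost from the sum of
  two separately minimized sides, so the database computations of
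  \cite{Sid55,Sid51} do not rule out 50.
\item \textbf{Other formats.}  Telescoping as in \eqref{eq:telescope} may
  also shorten chains built from larger schemes whose factors satisfy
  four-term relations.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Sid55} G.~Sidebottom. \emph{A 55-Addition Rank-23 Scheme for
  $3\times3$ Matrix Multiplication via Exact Two-Sided Minimization.}
  arXiv:2610.27451 (2026).
\bibitem{KI} S.~Karunaratne, A.~Idamekorala. \emph{55 Additions Suffice
  for $3\times3$ Matrix Multiplication at Rank 23.} arXiv:2607.28676
  (2026).
\bibitem{Bod} M.~Bodrato. \emph{A Strassen-like matrix multiplication
  suited for squaring and higher power computation.} ISSAC 2010.
\bibitem{KM} M.~Kauers, J.~Moosbauer. \emph{Flip graphs for matrix
  multiplication.} ISSAC 2023.
\bibitem{Lad} J.~Laderman. \emph{A noncommutative algorithm for
  multiplying $3\times3$ matrices using 23 multiplications.} Bull.\ Amer.\
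  Math.\ Soc.\ 82 (1976), 126--128.
\bibitem{Sta} J.~Stapleton. \emph{A 60-Addition, Rank-23 Scheme for Exact
  $3\times3$ Matrix Multiplication.} arXiv:2508.03857 (2025).
\bibitem{Per} A.~I.~Perminov. \emph{A 58-Addition, Rank-23 Scheme for
  General $3\times3$ Matrix Multiplication.} arXiv:2512.21980 (2025).
\bibitem{Sun} Y.~Sun. \emph{An Exact 56-Addition, Rank-23 Scheme for
  General $3\times3$ Matrix Multiplication.} arXiv:2604.27645 (2026).
\bibitem{HKS} M.~Heule, M.~Kauers, M.~Seidl. \emph{New ways to multiply
  $3\times3$-matrices.} J.~Symb.\ Comput.\ 104 (2021), 899--916.
\bibitem{KS} E.~Karstadt, O.~Schwartz. \emph{Matrix multiplication, a
  little faster.} J.~ACM 67(1) (2020).
\bibitem{Nie} H.~Nielsen. \emph{A 52-Addition, Rank-23 Scheme for Exact
  $3\times3$ Matrix Multiplication.} arXiv:2609.06588 (2026).
\bibitem{SP} J.~Stapleton, A.~Perminov. \emph{A 51-Addition
  Alternative-Basis Kernel for Rank-23 $3\times3$ Matrix Multiplication.}
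  arXiv:2609.32388 (2026).
\bibitem{Sid51} G.~Sidebottom. \emph{51 Additions per Recursive Step for
  Rank-23 $3\times3$ Matrix Multiplication, Machine-Checked over Arbitrary
  Rings.} arXiv:2611.12907 (2026).
\end{thebibliography}

\section*{Appendix A: the input and output programs}

These four programs are adapted from those of \cite{Sid55,KI}.  Each is
read row by row from left to right.

\begin{Code}
## L: p_r = P_r(A), 13 additions
p3  = a11 + a31    p21 = a12 + a32    p10 = p3 - a13     p1  = p10 + p21
p12 = p1 - a33     p19 = p12 - a23    p6  = p19 - p21    p7  = p19 + a22
p23 = p1 - a32     p14 = p23 - a31    p2  = p14 - a21    p9  = p2 - a22
p20 = p2 - a12
p4  = a22          p5  = p3           p8  = p11 = a23    p13 = a33
p15 = a31          p16 = p17 = a21    p18 = a13          p22 = a32

## R: q_r = Q_r(X), 15 additions (first step only)
q8  = x31 + x32    q12 = q8 + x33     q19 = q12 + x23    q1  = q19 + x21
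q21 = q1 + x22     q6  = x23 + x33    q20 = x11 - x21    q10 = q20 - q6
q2  = q20 + x13    q23 = q2 - x23     q14 = x11 + x13    q3  = x13 + x33
q18 = x11 + x31    q5  = q14 + q12 + x12
q4  = q22 = x22    q7  = x23          q9  = x21          q11 = q13 = x32
q15 = q16 = x12    q17 = x13

## L': p_r = P_r(A') from the entries of A, 13 additions (last step only)
p18 = a13 - a33    p10 = a11 - p18    p1  = p10 + a12    p12 = p1 - a33
p19 = p12 - a23    p6  = p19 - a12    p7  = p19 + a22    p23 = p1 - a32
p14 = p23 - a31    p2  = p14 - a21    p9  = p2 - a22
p20 = p10 - a31 - a21
p3  = p5 = a11     p4  = a22          p8  = p11 = a23    p13 = a33
p15 = a31          p16 = p17 = a21    p21 = a12          p22 = a32

## O: 10 + 18 = 28 additions (last step only)
## here N = p5 * q5, and Mr = pr * qr for the other r
w1  = M6 - M19             w2  = w1 - M8            w3  = w2 + M12
w4  = w3 + M17             w5  = w4 + M2            w6  = M1 + M10 - M13
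w7  = w5 - M12 - M14       w8  = w6 + M18
z11 = w2 + w8              z12 = N + M21 - w8       z13 = M3 - w3
z21 = w1 - w7 - M9 - M11   z22 = M4 + M11 + M16     z23 = w4 - M6 + M7
z31 = w6 + w7 - M20        z32 = M13 + M15 + M22    z33 = M20 + M23 - M10 - w5
\end{Code}

\section*{Appendix B: a triple product end to end}

Take $n=2$ and
\[
A_0=\begin{pmatrix}1&4&3\\2&-2&5\\6&1&-1\end{pmatrix},\qquad
A_1=\begin{pmatrix}2&3&1\\5&-2&4\\7&2&-3\end{pmatrix},\qquad
A_2=\begin{pmatrix}3&1&2\\1&4&-1\\2&5&1\end{pmatrix}.
\]
\begin{enumerate}
\item \textbf{First step} (R and L, 28 additions).  The products
  $M_1,\dots,M_{23}$ are
  \begin{gather*}
  169,\ -2,\ 18,\ 4,\ 126,\ 28,\ 50,\ 28,\ 2,\ -40,\ 4,\ 96,\\
  -3,\ 16,\ 28,\ 20,\ 15,\ 7,\ 132,\ 4,\ 55,\ -4,\ -33.
  \end{gather*}
\item \textbf{Junction} (J$'$, 38 additions).  We get
  $(t_1,\dots,t_9)=(-15,18,-22,-6,-56,24,181,178,104)$, and
  $q_1,\dots,q_{23}$ are
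  \begin{gather*}
  74,\ 9,\ 54,\ 28,\ 31,\ 35,\ 1,\ 14,\ 25,\ -46,\ 21,\ 48,\\
  21,\ 34,\ 3,\ 3,\ 20,\ 7,\ 49,\ -11,\ 102,\ 28,\ 8.
  \end{gather*}
  In a longer chain, J would give $q_5=181-96=85$ here.
\item \textbf{Last step} (L$'$ and O, 41 additions).  We get
  $(w_1,\dots,w_8)=(-77,-63,33,53,8,109,48,116)$ and
  \[
  Z=\begin{pmatrix}53&79&129\\121&94&-10\\146&167&79\end{pmatrix}
   =A_2A_1A_0.
  \]
\end{enumerate}
The run uses 46 multiplications and $28+38+41=107$ additions.

\end{document}
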